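\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Perfect $(b,k)$-hashing with unbalanced coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a $(b,k)$-hash code, every $k$ words over an alphabet of size $b$ take pairwise different symbols in some coordinate. Recent upper bounds on the rate of such codes spend most of their effort on unbalanced symbol distributions. We ask which rate can actually be achieved when every coordinate has a prescribed distribution $P$, that is, when the bucket sizes of the hash functions are given.

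We determine this rate for all $b\geq k\geq 2$ and all $P$, up to a factor depending only on $k$. It is the minimum of $\lfloor k/2\rfloor$ explicit expressions. Random coding (for $k\geq3$) and the entropy form of the Fredman--Koml\'os bound (for $k\geq 4$) can both miss it by unbounded factors. We also find the leading constant in two limits: when $P$ has a fixed set of heavy symbols and is uniform on a growing number of others, and along a family of increasingly skewed distributions with $b=k\geq5$. For every $k\geq 5$, each limit gives distributions for which the entropy form of the Fredman--Koml\'os bound is asymptotically exact.
\end{abstract}

\begin{IEEEkeywords}
perfect hashing, separating systems, graph entropy, zero-error capacity
\end{IEEEkeywords}

\section{Introduction}

Fix integers $b\geq k\geq 2$ and write $[b]=\{1,\ldots,b\}$. A coordinate \emph{separates} some words of $[b]^n$ if their symbols in it are pairwise different. A set $\C\subseteq[b]^n$ is a \emph{$(b,k)$-hash code} if each of its $k$-subsets is separated by some coordinate. The coordinates of $\C$ then form a perfect family of hash functions with $b$ buckets, and its words form a zero-error code for the $b/(k-1)$ channel with lists of size $k-1$ \cite{Elias}. Let $R_{(b,k)}$ be the largest asymptotic value of $\frac1n\log|\C|$, with logarithms in base $2$. Fredman and Koml\'os \cite{FK} proved that
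\begin{equation}
R_{(b,k)}\leq \frac{b(b-1)\cdots(b-k+2)}{b^{k-1}}\log(b-k+2).
\label{eq:FK}
\end{equation}
K\"orner \cite{Korner} recast their proof in terms of graph entropy, and K\"orner and Marton \cite{KM} extended it to hypergraphs. Stronger bounds followed in \cite{Arikan,DGR,GR,CD,DCD} and, very recently for $b=k=3$, in \cite{GDLD}. In particular, \eqref{eq:FK} is not tight for any $k\geq4$ \cite{GR}. For recent improvements of the random coding lower bound see \cite{XY,LS,BK2}.

A recurring difficulty in the upper bounds is that the symbols in a coordinate need not be equally frequent. Della Fiore, Costa and Dalai \cite{DCD} split the code into subcodes and bound a quadratic form in their symbol distributions. The kernel of this form is often largest when two subcodes are unbalanced in opposite ways, for instance when one is constant and the other avoids that constant. They limit the resulting loss by treating the corners and the faces of the simplex separately. This suggests two questions. How large can a hash code be if its coordinates really are unbalanced? And are subcodes with opposite preferences of any use in building one?

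Let $P=(p_1,\ldots,p_b)$ be a distribution with $p_1\geq\cdots\geq p_b>0$. We say that a code with $N$ words has \emph{profile} $P$ if in every coordinate each symbol $a$ occurs $\lfloor p_aN\rfloor$ or $\lceil p_aN\rceil$ times. If $n(N)$ is the least length of a $(b,k)$-hash code with $N$ words and profile $P$, our object is
\begin{equation}
R_k(P)=\limsup_{N\to\infty}\frac{\log N}{n(N)}.
\end{equation}
All our lower bounds also hold for the $\liminf$. The case $b=k=2$ is R\'enyi's problem on separating systems with sets of bounded size. There $R_2(P)$ is the entropy of $P$, by results of Katona \cite{Katona} and Ahlswede \cite{Ahlswede}. To our knowledge the question has not been studied for $k\geq 3$. Writing $P(A)=\sum_{a\in A}p_a$, the usual random coding argument and the argument of \cite{Korner} give
\begin{align}
R_k(P)&\geq -\frac{1}{k-1}\log\Big(1-k!\sum_{|A|=k}\prod_{a\in A}p_a\Big),\label{eq:random}\\
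R_k(P)&\leq K_k(P):=(k-2)!\sum_{|A|=k-2}\ \prod_{a\in A}p_a\sum_{c\notin A}p_c\log\frac{1-P(A)}{p_c}.\label{eq:Korner}
\end{align}
We call \eqref{eq:Korner} the entropy form of the Fredman--Koml\'os bound, since its value for uniform $P$ is the right hand side of \eqref{eq:FK}.

Our first result gives the order of $R_k(P)$ for all $b$ and $P$. Let $t_m=p_m+\cdots+p_b$. For $1\leq s\leq k/2$, put $u=k-2s$ and $m_j=u+2j-1$, and define
\begin{equation}
\Phi_s=t_1\cdots t_u\sum_{c_1>m_1}\cdots\sum_{c_s>m_s}p_{c_1}\cdots p_{c_s}\min_{1\leq j\leq s}\log\frac{t_{m_j}}{p_{c_j}}.
\label{eq:Phi}
\end{equation}
Theorem \ref{th:order} states that $R_k(P)$ equals $\min_s\Phi_s$ up to a factor depending only on $k$. Table \ref{tab} compares this with \eqref{eq:random} and \eqref{eq:Korner} on some profiles. In the last row neither of the two has the right order.

\begin{table}[ht]
\def\arraystretch{1.25}
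\caption{Orders of magnitude as $\epsilon\to0$, with $b$ and $k$ fixed. The value of $p$ makes the entries sum to one.}
\label{tab}
\centering
\begin{tabular}{llccc}
Profile $P$ & Range & Lower bound \eqref{eq:random} & $R_k(P)$, this work & Upper bound \eqref{eq:Korner}\\
\hline
$(1-\epsilon,\frac{\epsilon}{b-1},\ldots,\frac{\epsilon}{b-1})$ & $b\geq k\geq3$ & $\epsilon^{k-1}$ & $\epsilon^{k-2}$ & $\epsilon^{k-2}$\\
$(p,p,\epsilon)$ & $b=k=3$ & $\epsilon$ & $\epsilon\log(1/\epsilon)$ & $\epsilon\log(1/\epsilon)$\\
$(p,\ldots,p,\epsilon)$ & $b=k\geq4$ & $\epsilon$ & $\epsilon$ & $\epsilon\log(1/\epsilon)$\\
$(p,p,\epsilon,\epsilon^2)$ & $b=k=4$ & $\epsilon^3$ & $\epsilon^2$ & $\epsilon^2\log(1/\epsilon)$\\
\hline
\end{tabular}
\end{table}

We then compute the leading constant in two limits. Theorem \ref{th:large} treats profiles with a fixed set of heavy symbols and many equally likely light ones. It implies, for fixed $k\geq5$ and $0<\delta\leq1/12$, that
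\begin{equation}
\lim_{b\to\infty}\frac{R_k(P)}{K_k(P)}=1\qquad\text{for}\quad P=\Big(1-\delta,\frac{\delta}{b-1},\ldots,\frac{\delta}{b-1}\Big).
\label{eq:tight}
\end{equation}
This profile is one of the extremal points in \cite[Proposition 1]{DCD}. Its rate grows like $\log b$, while \eqref{eq:random} stays bounded. Theorem \ref{th:fixed} gives a family of profiles with $b=k\geq 5$ along which the same ratio tends to one. We do not obtain new bounds on the unconstrained rate $R_{(b,k)}$.

Section \ref{sec:method} presents our two tools, a version of Hansel's lemma for boxes and a random coding scheme in which each subcode has its own distribution. Section \ref{sec:order} uses them to find the order of $R_k(P)$, and Section \ref{sec:constant} contains the two exact limits.

\section{Structure of the Method}
\label{sec:method}

\textbf{Forbidding boxes.} The proofs based on Hansel's lemma \cite{Hansel} fix some codewords and then delete symbols at random, as in Nilli \cite{Nilli}. We delete tuples of symbols instead, which lets us look for several pairs of words at once. Let $s\geq1$ and $u=k-2s\geq0$. For a set $V$, a \emph{box} in $V^{u+s}$ is a product
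$$
\{a_1\}\times\cdots\times\{a_u\}\times\{d_1,c_1\}\times\cdots\times\{d_s,c_s\}
$$
in which the $k$ listed elements are distinct. The next lemma combines random deletion with the counting argument behind Erd\H{o}s's theorem on boxes \cite{Erdos}. Bounds of this type for graphs were applied to $(3,3)$-hash codes by Bhandari and Khetan \cite{BK1}. For a tuple $y$ of symbols we write $P(y)=\prod_i p_{y_i}$.

\begin{lemma}[Hansel for boxes]\label{lem:box}
Let $W$ be a random subset of $[b]^{u+s}$ which never contains a box and contains each point with positive probability. Define its cost as
$$
\Gamma=\sum_{y}P(y)\log\frac{1}{\Pr[y\in W]}.
$$
Then $R_k(P)\leq 2^s\Gamma$. If $s=1$, then $R_k(P)\leq\Gamma$.
\end{lemma}

\begin{IEEEproof}
Let $\C$ be a hash code of length $n$ with $N$ words and profile $P$. Take independent copies $W_1,\ldots,W_n$ of $W$. Let $E$ consist of the tuples in $\C^{u+s}$ whose $i$-th symbols form a point of $W_i$ for every $i$. A coordinate $i$ separating the $k$ words of a box in $E$ would give a box in $W_i$, so $E$ contains no box. By Jensen's inequality over a uniformly random tuple, the density $\beta=|E|/N^{u+s}$ satisfies $\E\beta\geq2^{-n(\Gamma+o(1))}$ as $N\to\infty$.

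Now fix $E$ and draw $k$ independent uniform words $a_i,d_j,c_j$. By $s$ applications of the Cauchy--Schwarz inequality, each doubling one of the last $s$ variables, the product they span lies in $E$ with probability at least $\beta^{2^s}$. This event forces two of the words to coincide. Hence $\beta^{2^s}\leq k^2/N$, which gives the first claim. If $s=1$, any $k-2$ distinct words have at most $k-1$ extensions in $E$. Then $\beta\leq k^2/N$, which gives the second claim.
\end{IEEEproof}

Note that costs add when independent random sets are intersected. To recover \eqref{eq:Korner}, take $s=1$. Whenever the first $k-2$ entries are distinct and form the set $A$, draw $z$ from $P$ conditioned on $[b]\setminus A$, and allow only the last entries in $A\cup\{z\}$. The cost is $K_k(P)$.

\textbf{Coding by subcodes.} We view a code as an array whose $N$ rows are the words. We split the rows into $M=\lceil\log N\rceil$ \emph{subcodes}, with sizes differing by at most one. The \emph{shape} of a set of $k$ rows is the partition $\kappa=(k_1,\ldots,k_r)$ of $k$ formed by the sizes of its nonempty intersections with the subcodes.

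We allow a column to have blank entries, and it separates $k$ rows only if none of their entries is blank. A column is \emph{admissible} if each symbol $a$ occurs in it at most $p_aN$ times. Its blanks can then be filled in so as to obtain the profile $P$. Let $n_\kappa(N)$ be the least number of admissible columns needed to separate all sets of shape $\kappa$, and put $\rho(\kappa)=\liminf_N (\log N)/n_\kappa(N)$. Placing the arrays for the different shapes side by side gives
\begin{equation}
\frac1{R_k(P)}\leq\sum_\kappa\frac1{\rho(\kappa)}.
\label{eq:shapes}
\end{equation}

\begin{lemma}\label{lem:coding}
Let $\lambda$ be a distribution on a finite set of states. For each state $\sigma$, let $f_\sigma$ be a distribution on strings of length $w$ made of symbols and blanks. Assume that under $\sum_\sigma\lambda_\sigma f_\sigma$ each symbol $a$ has probability less than $p_a$ in each position. Draw $\sigma_1,\ldots,\sigma_r$ independently from $\lambda$. Given these, let $F$ be the probability that no position separates $k$ independent strings, $k_l$ of which have law $f_{\sigma_l}$ for each $l$. Then
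$$
\rho(k_1,\ldots,k_r)\geq\frac{1}{kw}\,\E\log\frac1F .
$$
\end{lemma}

\begin{IEEEproof}
Take $0<\gamma<\gamma'<\E\log(1/F)$ and use $L=\lceil (k/\gamma)\log N\rceil$ independent blocks of $w$ columns. In each block, every subcode draws a state $\sigma$, and each of its rows then draws a string from $f_\sigma$.

The number of occurrences of a symbol in a column is a sum of $M$ independent terms in $[0,\lceil N/M\rceil]$. By Hoeffding's inequality a column fails to be admissible with probability $e^{-\Omega(M)}$. Hence all the $O(M)$ columns are admissible with probability $1-o(1)$.

For given distinct subcodes $\omega_1,\ldots,\omega_r$, the $L$ values of $F$ are independent. Hoeffding's inequality, applied to a truncation of $\log(1/F)$, shows that their product exceeds $2^{-\gamma'L}$ with probability $e^{-\Omega(M)}$. With probability $1-o(1)$ this happens for none of the at most $M^k$ choices of subcodes. Given such states, the expected number of unseparated sets of shape $\kappa$ is at most $N^k2^{-\gamma'L}=o(1)$. Thus $\rho(\kappa)\geq\gamma/(kw)$.
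\end{IEEEproof}

As a first use, let $w=1$ and let a subcode be constantly $a$ with probability $p_a/2$, and blank otherwise. For the shape $(1,\ldots,1)$ we have $F=0$ with positive probability, so
\begin{equation}
\rho(1,\ldots,1)=\infty.
\label{eq:free}
\end{equation}
This covers almost all $k$-sets. The rate is decided by the few sets which have two or more rows in one subcode.

\section{Bounding the Rate}
\label{sec:order}

We now fix $s$, and keep $u$ and $m_j$ as in \eqref{eq:Phi}. Let $X_1,\ldots,X_s$ be independent, with $X_j$ drawn from $P$ conditioned on $\{c:c>m_j\}$. Then
\begin{equation}
\Phi_s=T_s\,\E\min_j\log\frac{t_{m_j}}{p_{X_j}},\qquad\text{where}\quad T_s=\frac{t_1\cdots t_k}{t_{m_1}\cdots t_{m_s}}.
\label{eq:T}
\end{equation}
Since $t_m\geq2p_c$ for $c>m$, each logarithm is at least one, and so $\Phi_s\geq T_s$. Also, $T_s$ is nondecreasing in $s$.

\textbf{Upper bound.} Consider a box in $[b]^{u+s}$, written so that $d_j<c_j$. Let $\alpha_i,\mu_j,\nu_j$ be the ranks of $a_i,d_j,c_j$ when its $k$ symbols are sorted increasingly. We call $\tau=(\alpha,\mu,\nu)$ the \emph{type} of the box. There are $k!/2^s$ types, and a box of type $\tau$ has $a_i\geq\alpha_i$, $d_j\geq\mu_j$ and $c_j\geq\nu_j>\mu_j$. Define
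$$
B_\tau=\{(a,c)\in[b]^{u+s}: a_i\geq\alpha_i,\ c_j\geq\nu_j\ \text{for all } i,j\},\qquad
\Phi_\tau=\sum_{(a,c)\in B_\tau}P(a,c)\min_j\log\frac{t_{\mu_j}}{p_{c_j}}.
$$
The type $\tau_0$ with $\alpha_i=i$, $\mu_j=m_j$ and $\nu_j=m_j+1$ has $\Phi_{\tau_0}=\Phi_s$. We first show that it is essentially the worst one.

\begin{lemma}\label{lem:types}
Every type satisfies $\Phi_\tau\leq2\Phi_s$.
\end{lemma}

\begin{IEEEproof}
We may assume $\mu_1<\cdots<\mu_s$. At least $2(s-j+1)$ elements of $[k]$ are not smaller than $\mu_j$, so $\mu_j\leq m_j$. Let $G(y)=\sum_{c:\,p_c<y}p_c$. Both $\{c:p_c<y\}$ and $\{c:c\geq\nu_j\}$ are final segments of $[b]$, and hence
$$
\Phi_\tau=\int_0^\infty\varphi_\tau(x)\,dx,\qquad
\varphi_\tau(x)=\prod_i t_{\alpha_i}\prod_j\min\{t_{\nu_j},G(2^{-x}t_{\mu_j})\}.
$$
Define $x_0\geq0$ by $2^{x_0}=\prod_j t_{\mu_j}/t_{m_j}$. We have $\varphi_\tau\leq\prod_it_{\alpha_i}\prod_jt_{\nu_j}=2^{-x_0}T_s$. The integral over $[0,x_0]$ is therefore at most $x_02^{-x_0}T_s\leq\Phi_s$. It remains to show that $\varphi_\tau(x_0+x)\leq\varphi_{\tau_0}(x)$ for $x\geq0$.

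Since $2^{-x_0}t_{\mu_j}\leq t_{m_j}$, the value $\varphi_\tau(x_0+x)$ is at most a product of $k-s$ minima. These minima match the numbers $t_i$, $i\in[k]\setminus\{\mu_1,\ldots,\mu_s\}$, in some order with the nonincreasing list
$$
1,\ldots,1,\ G(2^{-x}t_{m_1}),\ldots,G(2^{-x}t_{m_s}).
$$
If $y\geq y'$ and $z\geq z'$ are nonnegative, then $\min\{y,z'\}\min\{y',z\}\leq\min\{y,z\}\min\{y',z'\}$. So the product is largest when the $t_i$ are also in nonincreasing order. Finally, $\mu_j\leq m_j$ for all $j$ implies that the $l$-th element of $[k]\setminus\{\mu_1,\ldots,\mu_s\}$ is at least the $l$-th element of $[k]\setminus\{m_1,\ldots,m_s\}$. Replacing the first index set by the second cannot decrease the product, and turns it into $\varphi_{\tau_0}(x)$.
\end{IEEEproof}

\begin{prop}\label{prop:upper}
For every $1\leq s\leq k/2$, we have $R_k(P)\leq 6\,k!\,\Phi_s$.
\end{prop}

\begin{IEEEproof}
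Fix a type $\tau$. To each point $y=(a,c)\in B_\tau$ assign an index $j(y)$ minimizing $t_{\mu_j}/p_{c_j}$. A \emph{$j$-line} is a set of $b$ points of $[b]^{u+s}$ which differ only in entry $u+j$, and we name its points by the value of that entry. On a given $j$-line, let $S$ be the set of points $y\in B_\tau$ with $j(y)=j$, and put $t=t_{\mu_j}$. All elements of $S$ exceed $\mu_j$. Draw $z$ from $P$ conditioned on $\{c:c\geq\mu_j\}$, and proceed as follows:
\begin{itemize}
\item if $z\in S$, delete all points $c\geq\mu_j$ of the line except $z$;
\item if $z\notin S$, delete the points of $S$.
\end{itemize}
In both cases, a point of $S$ never survives together with a different point $d\geq\mu_j$.

A point $c\in S$ survives with probability $p_c/t$, and any other point $c\geq\mu_j$ with probability $1-P(S)/t>0$. Apart from the probability of the fixed entries of the line, the cost of this step is
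$$
\sum_{c\in S}p_c\log\frac t{p_c}+(t-P(S))\log\frac{t}{t-P(S)}
\leq\sum_{c\in S}p_c\Big(\log\frac t{p_c}+\log e\Big)\leq3\sum_{c\in S}p_c\log\frac t{p_c},
$$
where we used $t\geq 2p_c$. Perform the step independently for all $\tau$, all $j$ and all $j$-lines, and let $W$ be the set of points which are never deleted. By Lemma \ref{lem:types}, its cost is at most $3\sum_\tau\Phi_\tau\leq6\,k!\,2^{-s}\Phi_s$.

A box of type $\tau$ contains the point $y=(a,c)\in B_\tau$. For $j=j(y)$, it also contains the point obtained by replacing $c_j$ with $d_j\geq\mu_j$. One of these two points is deleted. So $W$ contains no box, and Lemma \ref{lem:box} applies.
\end{IEEEproof}

\textbf{Lower bound.} We place the rows of a subcode at random on a segment and cut the segment with a few cells. Rows inside a cell receive rare symbols, and the gaps between cells receive frequent ones. With one cell and three symbols, this is essentially the ternary code in \cite{BK1} whose words use one of the symbols exactly once. Here there are several cells of different lengths, and each subcode chooses its own symbols.

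\begin{prop}\label{prop:lower}
If $\kappa=(k_1,\ldots,k_r)$ and $s=\sum_l\lfloor k_l/2\rfloor\geq1$, then $\rho(\kappa)\geq k^{-4k-3}\,\Phi_s$.
\end{prop}

\begin{IEEEproof}
For $i\in[k]$ let $U_i=\{i,i+k,i+2k,\ldots\}\cap[b]$. These sets are disjoint, and $t_i/k\leq P(U_i)\leq t_i$. Put
$$
I=\{1,\ldots,u\}\cup\{m_1,\ldots,m_s\},\qquad q_j=t_{m_j}/t_{m_j+1},\qquad Q_j=\lceil k^3q_j\rceil.
$$
The elements of $[k]\setminus I$ are the numbers $m_j+1$. We apply Lemma \ref{lem:coding}.

\emph{States.} A state consists of the following independent choices:
\begin{itemize}
\item a set $J\subseteq I$, containing each $i$ independently with probability $\theta_i=t_i/(2k)$;
\item for each $i\in I$, a symbol $z_i$ drawn from $P$ conditioned on $U_i$;
\item for each $j\in[s]$, a positive integer $Y_j$ such that a uniform choice among the first $Y_j$ elements of $U_{m_j+1}$ has law $P$ conditioned on $U_{m_j+1}$.
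\end{itemize}
Such a $Y_j$ exists because a nonincreasing distribution is a mixture of uniform distributions on initial segments.

\emph{Strings.} For each $j$, divide $[0,1)$ into $Q_j$ equal half-open intervals, called cells. A position of the string is a choice $(\Delta_1,\ldots,\Delta_s)$ of one cell for each $j$. Thus $w=\prod_jQ_j\leq(2k^3)^s\prod_jq_j$. The cell $\Delta_j$ is \emph{active} if $m_j\in J$. A string is generated from a single uniform point $\xi\in[0,1)$, and its entry in position $(\Delta_1,\ldots,\Delta_s)$ is defined as follows.
\begin{itemize}
\item If $\xi$ lies in an active cell $\Delta_j$, take the least such $j$ and divide $\Delta_j$ into $Y_j$ equal intervals. If $\xi$ is in the $y$-th of them, write the $y$-th element of $U_{m_j+1}$.
\item Otherwise, let $g$ be the number of indices $j$ for which $\Delta_j$ is active and lies to the left of $\xi$. Write $z_i$, where $i$ is the $(g+1)$-th element of $J$. Leave a blank if $g=|J|$.
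\end{itemize}
A symbol $c\in U_i$ with $i\in I$ is written with probability at most $\theta_ip_c/P(U_i)\leq p_c/2$. A symbol $c\in U_{m_j+1}$ is written with probability at most $\theta_{m_j}p_c/(Q_jP(U_{m_j+1}))\leq p_c/2$. So the hypothesis of Lemma \ref{lem:coding} holds.

\emph{Separation.} Exactly $u$ parts of $\kappa$ are odd. We can therefore fix a partition $J_1,\ldots,J_r$ of $I$ in which $J_l$ consists of $\lfloor k_l/2\rfloor$ of the $m_j$, together with one element of $\{1,\ldots,u\}$ if $k_l$ is odd. Consider the event that the $l$-th state has $J=J_l$ for every $l$. Its probability is
$$
\prod_{i\in I}\theta_i(1-\theta_i)^{r-1}\geq(4k)^{-(k-s)}\prod_{i\in I}t_i.
$$
On this event each $\Delta_j$ is active for exactly one of the $r$ states, and from now on $Y_j$ denotes the value chosen by that state. Strings belonging to different states use different sets $U_i$, so they share no symbol.

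Let $\xi_1\leq\cdots\leq\xi_{k_l}$ be the points of the strings belonging to the $l$-th state. Choose its active cells so that they contain $\xi_2,\xi_4,\ldots$ respectively. Doing this for all $l$ specifies a position. A point outside the active cells of its state must be some $\xi_{2g+1}$, and it has exactly $g<\lceil k_l/2\rceil=|J_l|$ of them to its left. These points therefore receive distinct symbols, and no entry is blank. Hence the position fails to separate only if, for some $j$, two points lie in the same one of the $Q_jY_j$ equal intervals of $[0,1)$. It follows that
$$
F\leq\sum_{j}\binom k2\frac1{Q_jY_j}\leq\frac{1}{\min_j4q_jY_j}.
$$
Since $\prod_{i\in I}t_i/\prod_jq_j=T_s$, Lemma \ref{lem:coding} yields
\begin{equation}
\rho(\kappa)\geq\frac{T_s}{k(2k^3)^s(4k)^{k-s}}\ \E\min_j\log(4q_jY_j).
\label{eq:rhoY}
\end{equation}

\emph{Comparison with $\Phi_s$.} Let $Z_j$ be uniform on $\{1,\ldots,Y_j\}$, independently for each $j$, and put $Z'_j=\lceil(X_j-m_j)/k\rceil$. If $c$ is the $y$-th element of $U_{m_j+1}$, then
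$$
\Pr[Z_j'=y]\leq kp_c/t_{m_j+1}\leq k\Pr[Z_j=y].
$$
By independence and $Z_j\leq Y_j$,
$$
2\leq\Lambda:=\E\min_j\log(4q_jZ_j')\leq k^s\,\E\min_j\log(4q_jY_j).
$$
Next put $V_j=t_{m_j+1}/(p_{X_j}(Z'_j)^2)$. Then $\E V_j\leq k\sum_{y\geq1}y^{-2}\leq2k$, and
$$
\log(t_{m_j}/p_{X_j})\leq2\log(q_jZ'_j)+\log(1+V_j).
$$
By \eqref{eq:T} and Jensen's inequality, $\Phi_s/T_s\leq2\Lambda+s\log(1+2k)\leq k^2\Lambda$. Substituting in \eqref{eq:rhoY} gives $\rho(\kappa)\geq\Phi_s/(2^{2k-s}k^{k+3s+3})$, and the denominator is at most $k^{4k+3}$.
\end{IEEEproof}

There are at most $2^{k-1}$ shapes. Propositions \ref{prop:upper} and \ref{prop:lower}, together with \eqref{eq:shapes} and \eqref{eq:free}, thus prove our main result.

\begin{teo}\label{th:order}
For all $b\geq k\geq2$ and every distribution $P$ with $p_1\geq\cdots\geq p_b>0$,
$$
k^{-6k}\min_{1\leq s\leq k/2}\Phi_s\ \leq\ R_k(P)\ \leq\ 6\,k!\min_{1\leq s\leq k/2}\Phi_s .
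$$
\end{teo}

The formula becomes simpler if the constants may also depend on $b$.

\begin{cor}\label{cor:fixed}
Up to factors depending only on $b$ and $k$, the rate $R_k(P)$ equals
$$
p_1p_2\cdots p_k\ \min_{1\leq s\leq k/2}\ \frac{\log\left(1+p_{k-2s+1}/p_{k-2s+2}\right)}{p_{k-1}\,p_{k-3}\cdots p_{k-2s+1}}.
$$
\end{cor}

\begin{IEEEproof}
Put $\ell_m=\log(1+p_m/p_{m+1})\geq1$. The variable $\log(t_{m_j}/p_{X_j})$ is at least $\ell_{m_j}$, and its mean is at most $\log(t_{m_j}/t_{m_j+1})+\log b\leq\ell_{m_j}+\log b$. By \eqref{eq:T}, $\Phi_s$ is within a factor $1+\log b$ of $T_s\min_{i\leq s}\ell_{k-2i+1}$. As $T_s$ is nondecreasing, the minimum of this over $s$ is $\min_sT_s\ell_{k-2s+1}$. Finally, $p_m\leq t_m\leq bp_m$.
\end{IEEEproof}

\begin{rem}
Corollary \ref{cor:fixed} gives the values of $R_k(P)$ in Table \ref{tab}. In the third row it is the term $s=2$ that removes the logarithm. The hypergraph bounds of \cite{KM} cannot do this. They delete at random one of the symbols not used by the fixed words. If the rare symbol is spared with probability $x$, the cost has order at least $x+\epsilon\log(1/x)$, which is $\Omega(\epsilon\log(1/\epsilon))$.
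\end{rem}

\section{Computation of the Leading Constant}
\label{sec:constant}

\textbf{Large alphabets.} Fix $h\geq0$ and $p_1\geq\cdots\geq p_h>0$ with $\delta=1-p_1-\cdots-p_h>0$. For large $b$ let
$$
P_b=\Big(p_1,\ldots,p_h,\frac{\delta}{b-h},\ldots,\frac{\delta}{b-h}\Big).
$$
Call the first $h$ symbols \emph{heavy} and the others \emph{light}. Let $\pi_v$ be the probability that no heavy symbol is repeated in $v$ independent draws from $P_b$. It does not depend on $b$.

\begin{teo}\label{th:large}
For fixed $k\geq 2$ and $p_1,\ldots,p_h$, as $b\to\infty$,
$$
R_k(P_b)=\gamma\log b+O(\log\log b),\qquad\text{where}\quad
\gamma=\min_{\substack{v\geq0,\ r\geq1\\ v+2r\leq k}}\ \frac{\pi_v\,\delta^r}{k-v-r}.
$$
\end{teo}

For $h=0$ we recover the known constant $1/(k-1)$. The upper bound uses the block argument of Blackburn and Wild \cite{BW}, run in $r$ subcodes at once.

\begin{IEEEproof}
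\emph{Upper bound.} Fix $v$ and $r$ attaining $\gamma$, and put $d=k-v-r\geq r$. Take a hash code of length $n$ with $N$ words and profile $P_b$, and let $N\to\infty$. Put two words in the same \emph{class} if they become equal once all light symbols are identified. There are at most $(h+1)^n$ classes. Call a class large if it has at least $N/(n(h+1)^n)$ words, so that at most $N/n$ words lie outside the large classes.

Draw independent uniform words $z_1,\ldots,z_v,y_1,\ldots,y_r$. Let $D$ be the set of coordinates in which all the $y_l$ are light and no heavy symbol is repeated among the $z_i$. Then $\E|D|=(\pi_v\delta^r+o(1))n$. With probability $1-o(1)$, the $z_i$ are distinct and the $y_l$ lie in large classes. Fix such an outcome with $|D|\leq(\pi_v\delta^r+o(1))n$. Split $D$ into $d$ parts of size at most $\ell=\lceil|D|/d\rceil$. Distribute the parts among the indices $l=1,\ldots,r$, giving each index at least one.

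Suppose that every large class has more than $k^2b^\ell+k$ words. For a given class and part, at most $kb^\ell$ words agree on that part with fewer than $k$ other words of the class. We can therefore extend the list $z_1,\ldots,z_v$ as follows. For each $l$ in turn, add a new word $x_l$ from the class of $y_l$ which is not exceptional in this sense for any part. Then, for each part given to $l$, add a new word of that class which agrees with $x_l$ on the part.

We obtain $v+r+d=k$ distinct words, and no coordinate of $D$ separates them. In any other coordinate, either two of the $z_i$ agree or some $y_l$ has a heavy symbol. That symbol is shared by the whole class of $y_l$, which contains at least two of our words. This contradicts the hash property. Hence $N\leq n(h+1)^n(k^2b^\ell+k)$, and $R_k(P_b)\leq\gamma\log b+\log(h+1)$.

\emph{Lower bound.} Choose $g=\lceil\log b\rceil$ disjoint groups of $q=\lfloor(b-h)/g\rfloor$ light symbols, and identify each group with $\mathbb{Z}_q$. Let $\gamma'=\gamma-C/g$, with a constant $C$ independent of $b$ to be chosen below, and let $\ell=\lfloor\gamma'n\rfloor$.

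We first need a code $\mathcal B\subseteq\mathbb{Z}_q^n$ in which any $j$ words, $2\leq j\leq k$, are left unseparated by fewer than $(j-1)\ell$ coordinates. Draw $N'=\lfloor(q/k^2)^\ell2^{-n}/(2k)\rfloor$ uniform words. For each $j$, the expected number of $j$-sets violating the condition is at most $(N')^j2^n(k^2/q)^{(j-1)\ell}\leq N'/(2k)$. Expurgation gives $|\mathcal B|\geq N'/2$. Let $n$ be least with $N'/2\geq N$, so that
$$
\lim_{N\to\infty}\frac{\log N}{n}=\gamma'\log(q/k^2)-1=\gamma\log b-O(\log\log b).
$$

Give each row its own word of $\mathcal B$. In each column, every subcode independently draws a state and a uniform shift in $\mathbb{Z}_q$. The state is the heavy symbol $a$ with probability $(1-1/g)p_a$, any given group with probability $(1-1/g)q\delta/(b-h)$, and blank otherwise. In the first case all its rows receive $a$. In the second, each row receives its shifted symbol from $\mathcal B$, read in that group. As in Lemma \ref{lem:coding}, all columns are admissible with probability $1-o(1)$.

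Consider a $k$-set whose shape has $v$ parts equal to one and $r\geq1$ larger parts $k_1,\ldots,k_r$. Call a column \emph{favourable} if the states of the $v+r$ subcodes are distinct and not blank, and those of the $r$ larger parts are groups. This has probability at least $\pi_v\delta^r-O(1/g)$. Take $C$ large enough. By Hoeffding's inequality, with probability $1-o(1)$ every choice of subcodes has at least $(\pi_v\delta^r-C/g)n\geq(k-v-r)\ell$ favourable columns. In these columns, equal symbols can only occur within a subcode. This happens in fewer than $\sum_l(k_l-1)\ell=(k-v-r)\ell$ of them, so the set is separated. By \eqref{eq:free}, the remaining shape $(1,\ldots,1)$ needs only $o(n)$ further columns.
\end{IEEEproof}

\begin{cor}
The limit \eqref{eq:tight} holds for every $k\geq5$ and $0<\delta\leq1/12$.
\end{cor}

\begin{IEEEproof}
Each inner sum in \eqref{eq:Korner} is $\delta\log b+O(1)$, so $K_k(P_b)=\pi_{k-2}\delta\log b+O(1)$. We must therefore show that $(v,r)=(k-2,1)$ attains $\gamma$. Here $h=1$, and for $v\geq1$ we have $\pi_v=\delta^{v-1}\phi(v)$ with $\phi(v)=1+(v-1)(1-\delta)$.

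Any other pair $(v,r)$ has $d=k-v-r\geq2$ and $k-v\leq2d$. If $v\geq1$, then $\phi(k-2)\leq\phi(v)+2d-2\leq(2d-1)\phi(v)$, so
$$
\frac{\pi_{k-2}\delta}{\pi_v\delta^r/d}=d\,\delta^{d-1}\frac{\phi(k-2)}{\phi(v)}\leq d(2d-1)\delta^{d-1}\leq1.
$$
If $v=0$, then $d\geq3$ because $k\geq5$, and the same ratio is $d\,\phi(k-2)\delta^{d-2}\leq d(2d-2)\delta^{d-2}\leq1$.
\end{IEEEproof}

For $k=3$ and $k=4$ the same profile has $\gamma=\delta/2$ and $\gamma=\min\{\delta/3,\delta^2/2\}$ respectively. Both are smaller than $\pi_{k-2}\delta$, so \eqref{eq:tight} fails in these two cases.

\textbf{Fixed alphabets.} The bound \eqref{eq:Korner} can also be approached with only $k$ symbols. It suffices to choose a profile for which the shape $(2,1,\ldots,1)$ needs almost all the columns.

\begin{teo}\label{th:fixed}
Let $b=k\geq5$, and let $P$ have $p_2=\cdots=p_{k-2}=\epsilon$ and $p_{k-1}=p_k=\epsilon^2$. As $\epsilon\to0$, both $R_k(P)$ and $K_k(P)$ are equal to $(1+o(1))\,2\,(k-2)!\,\epsilon^{k-1}$.
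\end{teo}

\begin{IEEEproof}
Put $K_0=2(k-2)!\,p_1\epsilon^{k-1}$, which is the term $A=\{1,\ldots,k-2\}$ of \eqref{eq:Korner}. Any other $A$ has a complement $\{a,c\}$ with $a<c$ and $p_a\geq\epsilon$. Its term is at most
$$
(k-2)!\,\frac{p_1\cdots p_k}{p_a}\log\frac{2e\,p_a}{p_c}=O(\epsilon^k\log(1/\epsilon)).
$$
So $R_k(P)\leq K_k(P)=(1+o(1))K_0$. By \eqref{eq:shapes}, it is now enough to prove that $\rho(2,1,\ldots,1)\geq K_0$ and that all other shapes have $\rho(\kappa)=\Omega(\epsilon^{k-2})$.

For the first claim fix a small $\eta>0$ and take $n=\lceil\log(NM^k)/((1-\eta)^kK_0)\rceil$ columns. In each column, a subcode is constantly $a$ with probability $(1-\eta)p_a$ for $a\leq k-2$. It is \emph{binary} with probability $2(1-\eta)\epsilon^2$, and blank otherwise. Given a list of $k-1$ distinct subcodes, call a column favourable if the first is binary and the others take the values $1,\ldots,k-2$ in some order. This has probability $(1-\eta)^{k-1}K_0$. By Hoeffding's inequality we can fix the states so that
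\begin{itemize}
\item each of the at most $M^k$ lists has at least $\log(NM^k)$ favourable columns;
\item in each column, every $a\leq k-2$ occurs at most $p_aN$ times, and at most $2(1-\eta/2)\epsilon^2N$ rows lie in binary subcodes.
\end{itemize}
A word of $\{k-1,k\}^n$ agrees on all the favourable columns of some list with at most $2^n/N$ words. We can thus greedily assign words to the $N$ rows so that no two agree in this way. The rows of a binary subcode receive the symbols of their words, with $k-1$ and $k$ exchanged by a fair coin tossed for each subcode and column. A further use of Hoeffding's inequality shows that all columns are admissible with probability $1-o(1)$. Every set of shape $(2,1,\ldots,1)$ is separated by one of its favourable columns. Letting $\eta\to0$ proves the claim.

For the shape $(3,1,\ldots,1)$ use Lemma \ref{lem:coding} with $w=1$. The state is the constant $a$ with probability $p_a/2$ for $a\leq k-3$, the uniform distribution on $\{k-2,k-1,k\}$ with probability $\epsilon^2$, and blank otherwise. Then $F=7/9$ with probability $\Omega(\epsilon^{k-2})$, as required. The shape $(1,\ldots,1)$ is covered by \eqref{eq:free}. All remaining shapes have $s\geq2$ in Proposition \ref{prop:lower}, and
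$$
\Phi_s\geq T_2=\frac{t_1\cdots t_k}{t_{k-3}\,t_{k-1}}=\Omega(\epsilon^{k-2}),
$$
because $t_{k-3}=O(\epsilon)$ when $k\geq5$.
\end{IEEEproof}

For $k\geq5$, then, no inequality $R_k(P)\leq cK_k(P)$ with $c<1$ holds for all profiles, even with $b=k$, although \eqref{eq:FK} itself is not tight. The codes which show this are made of subcodes with opposite preferences, the kind of configuration that \cite{DCD} had to guard against. The gain is specific to a prescribed profile, since each subcode is by itself a hash code of the same asymptotic rate. We do not know whether $R_k(P)/K_k(P)$ can tend to one for $k=3$ or $k=4$, nor the leading constants for the profiles of Table \ref{tab}.

\end{document}
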